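# The Price of Asynchrony in Efficient Cooperative Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Della Vecchia and Cesari gave an efficient algorithm with $\sqrt T$ regret for combinatorial semi-bandits on a network of randomly activated agents, assuming that nonnegative linear costs can be minimized over the decision set. We determine what remains of this guarantee when only the total loss of an action is observed. The answer depends on how often several agents are active in the same round. Suppose that each of the $k$ coordinates of the loss can be recovered from $r\ge2$ known actions. Let $\rho_r$ be the largest probability with which $r$ disjoint groups of agents all contain an active agent, and let $Q$ be the expected number of active agents. We prove that, on every network, an algorithm making fewer than $2^{\Omega(k/r)}$ oracle calls has regret at least $Q\min\{T,\,T^{2/3}\rho_1^{-1/3},\,\sqrt{T/\rho_r}\}$, up to a polynomial in $k$. A new perturbed-leader algorithm matches this rate on the complete network, for all activation probabilities, up to a polynomial in $k$ and $\log T$. Thus $r$ agents reach $\sqrt T$ efficiently, while $r-1$ agents are stuck at $T^{2/3}$. If the known actions are an arbitrary basis, then $k$ agents reach $\sqrt T$, while $k-O(\log B)$ agents making $B$ calls do not.

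## 1 Introduction

Large learning systems often split their prediction requests among many servers, which learn a common model by talking to their neighbors. In the model of Della Vecchia and Cesari (2021), each agent $v$ of a network is active in round $t$ with probability $q(v)$. The active agents $\mathcal S_t$ play actions $x_t(v)$ from a set $\mathcal A\subset\{0,1\}^k$ against a loss $\ell_t\in[0,1]^k$. Performance is measured by the network regret

$$R_T=\max_{a\in\mathcal A}\mathbb E\Big[\sum_{t=1}^T\sum_{v\in\mathcal S_t}\langle x_t(v)-a,\ell_t\rangle\Big].\tag{1}$$

Their algorithm, Coop-FTPL, has regret of order $Q\sqrt{mkT\log(k)(k\alpha_1/Q+m)}$. Here $Q=\sum_vq(v)$, $m$ bounds the size of an action, and $\alpha_1$ is the independence number of the network. Their only computational assumption is access to an oracle

$$\mathrm{Opt}(y)\in\operatorname*{argmin}_{a\in\mathcal A}\langle a,y\rangle,\qquad y\in[0,\infty)^k.\tag{2}$$

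The sign restriction matters. Shortest paths and minimum cuts satisfy (2), and both become NP-hard when costs may be negative.

Their lower bound leaves little room to improve the worst-case rate. We ask instead how far the feedback can be weakened. Coop-FTPL observes the loss of every coordinate of a played action, while a router, for example, may only see the delay of a whole path. On the complete network, the bound of Coop-FTPL is $Q\sqrt{T/\rho_1}$ up to a polynomial in $k$, where $\rho_1=\mathbb P(\mathcal S_t\ne\varnothing)$. With unlimited computation, total losses are enough to achieve this rate. We show that under assumption (2) the rate becomes

$$\Psi=Q\,\min\Big\{T,\ \frac{T^{2/3}}{\rho_1^{1/3}},\ \sqrt{\frac T{\rho_r}}\Big\}.\tag{3}$$

Here $r$ is the number of known actions needed to recover one coordinate of the loss, and $\rho_r$ is the probability that $r$ suitably chosen groups of agents are active together. Our results are as follows.

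- On every network and for all activation probabilities, the regret is $\Omega(\Psi/(k\log k))$ unless the agents make $2^{\Omega(k/r)}$ oracle calls (Theorem 2).
- On the complete network, regret $O(k^3\log(T)\,\Psi)$ is achievable with $O(kT^{3/2}\log T)$ calls per agent. On other connected networks the bound also involves the time needed to relay messages (Theorem 1).
- If the known actions are an arbitrary basis of $\mathbb R^k$, then $k$ agents reach $\sqrt T$, while $k-O(\log B)$ agents making $B$ calls cannot beat $T^{2/3}$ (Theorem 3).
- For an explicit family on which (2) is solvable in polynomial time, improving on (3) by a power of $T$ in polynomial time implies $\mathrm{NP}=\mathrm{RP}$ (Theorem 4).

For an illustration, fix $r$ and take a complete network of at least $r$ agents with equal activation probabilities and $Q\le1\le QT$. Then $\rho_r$ is of order $Q^r$, and

$$\Psi\asymp\min\big\{(QT)^{2/3},\ Q^{-(r-1)/2}\sqrt{QT}\big\}.$$

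With semi-bandit feedback the rate is $\sqrt{QT}$, which depends only on the expected number of predictions. With total losses, spreading the same number of predictions over a longer period produces every exponent between $1/2$ and $2/3$.

We are not aware of an earlier result in which the number of agents, or their synchrony, determines the regret exponent that efficient linear bandit algorithms can achieve.

## 2 Related work and further applications

For one agent, efficient $\sqrt T$ algorithms for linear bandits were given by Hazan and Karnin (2016), Ito et al. (2019) and Wei (2026). They need to optimize costs of both signs, or to have equivalent access to the convex hull of $\mathcal A$. Running such an algorithm on the rounds with $\mathcal S_t\neq\varnothing$, with all agents copying its action, gives the rate $Q\sqrt{T/\rho_1}$ mentioned above. The dependence of (3) on $\rho_r$ is therefore purely computational.

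Oracles restricted to nonnegative costs, and possibly approximate, were studied by Kakade, Kalai and Ligett (2009), Garber (2017) and Hazan et al. (2018). Their bandit algorithms receive a basis of actions for exploration and have regret $T^{2/3}$, which is the best published rate we know under (2). Kakade et al. also show, for a different cone of costs, that an oracle can hide the best action when no basis is given. We use this hiding idea. With semi-bandit feedback the sign restriction is harmless: the loss estimates are nonnegative, so an initial offset keeps the perturbed costs nonnegative with high probability, at a logarithmic price.

Cooperative nonstochastic bandits were studied by Cesa-Bianchi, Gentile and Mansour (2019) and Bar-On and Mansour (2019). Random activations appear in Cesa-Bianchi, Cesari and Monteleoni (2020) and Cesa-Bianchi, Cesari and Della Vecchia (2024). Ito et al. (2020) and Qiu, Zhang and Cesa-Bianchi (2026) treat linear bandits on networks. In these works the network affects the factor in front of $\sqrt T$. Several simultaneous evaluations of one loss were used in bandit convex optimization by Agarwal, Dekel and Xiao (2010). Hazan and Koren (2016) prove oracle lower bounds for unstructured sets of experts.

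Our algorithm uses the smoothed potential of Abernethy et al. (2014). Adapting the covariance of a Gaussian perturbation, and bounding stability by Cauchy–Schwarz against the second moment of the actions, are ideas of Wei (2026). We need a different adaptation rule and a new estimator. Our treatment of negative costs is a version of the extended oracle of Kakade et al. In the lower bound, the trade-off created by costly informative actions comes from partial monitoring (Cesa-Bianchi, Lugosi and Stoltz, 2006). Noise shared among actions was used by Cohen, Hazan and Koren (2017), and our masks are a form of additive secret sharing.

As an application, consider online minimum cut in a simple graph with at least three vertices, where only the weight of the chosen cut is observed. If $\chi(U)$ is the incidence vector of the cut defined by $U$, then
$$e_{\{u,v\}}=\tfrac12\big(\chi(\{u\})+\chi(\{v\})-\chi(\{u,v\})\big).$$
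By Theorem 1, three connected agents achieve $\sqrt T$ regret with an ordinary minimum-cut routine.

## 3 Cooperative bandit setting

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph on $N$ agents, and let $\mathcal N(v)$ consist of $v$ and its neighbors. Agent $v$ belongs to $\mathcal S_t$ with probability $q(v)\in(0,1]$, independently across agents and rounds. The losses are fixed in advance, independently of the activations. In each round $t=1,\dots,T$:

1. every agent $v$ prepares an action $x_t(v)\in\mathcal A$;
2. $\mathcal S_t$ is drawn, its members play their actions, and the system pays $\sum_{v\in\mathcal S_t}\langle x_t(v),\ell_t\rangle$;
3. for each $w\in\mathcal S_t$, the agents in $\mathcal N(w)$ receive $w$, $x_t(w)$ and $\langle x_t(w),\ell_t\rangle$;
4. every agent that received feedback also receives a message from each neighbor.

Step 1 expresses that an active agent does not know who else is active. It gives
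$$R_T=\max_{a\in\mathcal A}\mathbb E\sum_{t,v}q(v)\langle x_t(v)-a,\ell_t\rangle.$$

**Access to the decision set.** The agents know $T$, $\mathcal G$ and $q$, and share a random seed. They are also given an *exploration set* $\mathcal P\subset\mathcal A$, whose elements we call *probes*. It has *order* $r$, where $2\le r\le k$, if it comes with identities

$$e_i=\sum_{j=1}^rc_{i,j}\,b_{i,j},\qquad b_{i,j}\in\mathcal P,\quad|c_{i,j}|\le1,\quad i\in[k].\tag{4}$$

Otherwise the agents access $\mathcal A$ only through $\mathrm{Opt}$ and through membership tests. An algorithm must prepare feasible actions on every instance. It has *budget* $B$ if the agents together never make more than $B$ calls of these two kinds. Preparing actions for inactive agents multiplies the number of calls by at most $O(NT)$, and our lower bounds depend on $B$ only through $\log B$.

**Rendezvous.** Given an assignment of roles $\pi:\mathcal V\to[r]$, round $t$ is a *rendezvous* if $\pi(\mathcal S_t)=[r]$. We define

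$$\rho_r=\max_\pi\mathbb P\big(\pi(\mathcal S_t)=[r]\big).$$

Then $\rho_r>0$ exactly when $N\ge r$. Moreover $\rho_r\le\rho_1$ and $Q/(1+Q)\le\rho_1\le Q$. We read $1/0$ as $\infty$.

**Relay time.** Suppose that the agents forward all the feedback they know. An integer $D\ge1$ is a *relay time* if the following holds with probability at least $1-1/T$: at the start of every round $t\le T$, all agents know all the feedback of rounds up to $t-D$.

On the complete network $D=1$. On a connected network let $w=\lceil\ln(NT^2)/\min_vq(v)\rceil$. With probability at least $1-1/T$, each agent is active in every window of $w$ rounds, so we may take $D=1+w\operatorname{diam}(\mathcal G)$.

We write $|u|$ for the Euclidean norm and $\|u\|_C^2=u^\top Cu$.

## 4 Sync-FTPL and upper bound

We first describe the algorithm as a single learner, and then explain how the network runs it.

### 4.1 The Sync-FTPL algorithm

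The learner faces $J$ *epochs* with fixed losses $\theta_1,\dots,\theta_J\in[0,1]^k$. In an epoch with loss $\theta$ it has two options.

- It can *play* $a\in\mathcal A$, pay $\langle a,\theta\rangle$, and observe a random $Y\in[0,2k]$ with mean $\langle a,\theta\rangle$.
- It can *inspect* a coordinate $i$, pay $k$, and observe a random $X$ with mean $\theta(i)$.

Means are conditional on the past and on the learner's choice. Inspections are *synchronous* if $X\in[0,2]$, and *asynchronous* if we only know that $|X|\le2k^2$. For synchronous inspections, $\mathbb EX^2\le2\theta(i)$. This inequality is the only benefit that we draw from simultaneous activations.

To handle negative costs, let $\mathcal Z=\{z\in\{0,1\}^k:z\ge a\text{ for some }a\in\mathcal A\}$. For $y=y^+-y^-\in\mathbb R^k$ define

$$a(y)=\mathrm{Opt}(y^+),\qquad z(y)=a(y)\vee\mathbb I\{y<0\},$$

where the maximum and the indicator are coordinatewise. Every $z\in\{0,1\}^k$ with $z\ge a$ satisfies $\langle z,y\rangle\ge\langle a,y^+\rangle-\|y^-\|_1$, with equality for the pair $z(y),a(y)$. Hence $z(y)$ minimizes $\langle\cdot,y\rangle$ over $\mathcal Z$.

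The learner follows the perturbed leader $z(y)$, but it can only play $a(y)$. It saves the loss of the *slack* $z(y)-a(y)$ and also fails to observe that loss. The analysis shows that the saving pays for the missing observation.

> **Algorithm 1: Sync-FTPL** (for $J\ge k^2$)
>
> Set $\gamma=J^{-1/2}$, $\beta=4k/\gamma$, $K=\lceil64k\sqrt J\ln J\rceil$, $L=0$ and $M=I$. In each epoch:
>
> 1. Draw a *pool* of independent standard Gaussian vectors $g^1,\dots,g^K$. Let $a^l=a(L+Mg^l)$, $z^l=z(L+Mg^l)$, $s^l=z^l-a^l$, and
> $$C=\gamma I+\frac1K\sum_lz^l(z^l)^\top.$$
> 2. If $M^\top CM$ has a unit eigenvector $w$ with eigenvalue below $\beta^2$, *reject* the pool, replace $M$ by $M(I+\frac14ww^\top)$, and return to step 1. Otherwise *accept* it.
> 3. With probability $1-\gamma$, draw $l$ uniformly, play $a^l$, and set
> $$\hat\theta=\frac Y{1-\gamma}C^{-1}z^l.$$
> Otherwise draw $i$ uniformly, inspect it, and set
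> $$\hat\theta=\frac{kX}\gamma C^{-1}\Big(\gamma e_i+\frac1K\sum_ls^l(i)z^l\Big).$$
> 4. Replace $L$ by $L+\hat\theta$.

### 4.2 Reduction to a single learner

**Lemma 1.** *Let $H=\max\{D,\lceil1/\rho_r\rceil\}$ and $J=\lfloor T/(2H)\rfloor$. A learner with expected regret at most $\mathrm{Reg}$ over $J$ epochs with synchronous inspections yields a network algorithm with*
$$R_T\le2QH\,\mathrm{Reg}+3kQ\min\{H,T\}.$$
*The same holds for asynchronous inspections, with $\rho_1$ in place of $\rho_r$.*

*Proof.* Split the first $2JH$ rounds into blocks of length $H$. Each block is an epoch whose loss $\theta$ is the average of its $\ell_t$. As in Weinberger and Ordentlich (2002), one copy of the learner handles the odd blocks and another handles the even blocks. Every agent simulates both copies using the shared seed. Assume first that the feedback of each block reaches everyone before the next block of the same parity.

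To play $a$, all agents prepare $a$ throughout the block. Some round of the block has an active agent with probability $\omega_1=1-(1-\rho_1)^H\ge1/2$. In that case choose such a round $t$ uniformly and set $Y=\langle a,\ell_t\rangle/\omega_1$. Otherwise set $Y=0$. By symmetry each round is chosen with probability $\omega_1/H$, so $\mathbb EY=\langle a,\theta\rangle$.

To inspect $i$ synchronously, agent $v$ prepares $b_{i,\pi(v)}$, where $\pi$ attains $\rho_r$. By (4), a rendezvous in round $t$ reveals $\ell_t(i)$. Choose a rendezvous of the block uniformly and set $X=\ell_t(i)/(1-(1-\rho_r)^H)$, with $X=0$ if there is none. Then $X\in[0,2]$ and $\mathbb EX=\theta(i)$.

To inspect $i$ asynchronously, draw $j\in[r]$ uniformly, play $b_{i,j}$, and set $X=rc_{i,j}Y$.

The expected loss of the network in a block is at most $QH$ times the learner's payment. The leftover rounds cost at most $kQ\min\{2H,T\}$. Finally, the actual prepared actions agree with those just described with probability at least $1-1/T$. Since $\sum_{t,v}q(v)\langle x_t(v),\ell_t\rangle\le kQT$, late messages add at most $kQ$. ∎

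### 4.3 The estimator

For a pool, write $\hat z=\frac1K\sum_lz^l$ and $\hat s=\frac1K\sum_ls^l$. The next lemma shows that the part of the variance that grows with $1/\gamma$ is proportional to the loss saved on the slack.

**Lemma 2.** *With synchronous inspections, $\|\hat\theta\|_C\le\beta$. Conditionally on the past and on the accepted pool,*
$$\mathbb E\hat\theta=\theta,\qquad\frac2\beta\,\mathbb E\|\hat\theta\|_C^2\le5k^2\gamma+\langle\hat s,\theta\rangle.$$

*Proof.* Since $a^l+s^l=z^l$,
$$\mathbb E\hat\theta=C^{-1}\Big(\frac1K\sum_lz^l\langle a^l,\theta\rangle+\gamma\theta+\frac1K\sum_lz^l\langle s^l,\theta\rangle\Big)=\theta.$$

Recall that $\gamma\le1/k\le1/2$. The numbers $(z^l)^\top C^{-1}z^l$ are at most $k/\gamma\le\gamma^{-2}$, and their average is at most $k$. Hence a play gives $\|\hat\theta\|_C^2\le16k^2/\gamma^2=\beta^2$, and plays contribute at most $8k^3$ to $\mathbb E\|\hat\theta\|_C^2$.

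For an inspection, let $u=\gamma e_i+\frac1K\sum_ls^l(i)z^l$. Since $s^l(i)\in\{0,1\}$, Cauchy–Schwarz gives $\langle u,x\rangle^2\le(\gamma+\hat s(i))\|x\|_C^2$ for all $x$. Taking $x=C^{-1}u$ yields $u^\top C^{-1}u\le\gamma+\hat s(i)$, and so
$$\|\hat\theta\|_C^2\le\frac{k^2X^2}{\gamma^2}\big(\gamma+\hat s(i)\big)\le\beta^2.$$
Using $\mathbb EX^2\le2\theta(i)$, inspections contribute at most
$$\frac{2k}\gamma\sum_i\theta(i)\big(\gamma+\hat s(i)\big)\le2k^2+\frac\beta2\langle\hat s,\theta\rangle.$$
Adding the two contributions and multiplying by $2/\beta=\gamma/(2k)$ proves the claim. ∎

### 4.4 Analysis

For a standard Gaussian vector $g$ and an invertible matrix $M$, define
$$\Phi(L,M)=\mathbb E\min_{z\in\mathcal Z}\langle z,L+Mg\rangle.$$
Let $\bar z$ and $\bar C$ be the mean and the second-moment matrix of $z(L+Mg)$. The following lemma is proved in Appendix A.

**Lemma 3.** *If $|M^{-1}u|\le1$ and $|w|=1$, then*
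$$\Phi(L+u,M)-\Phi(L,M)\ge\langle\bar z,u\rangle-\sqrt2\,\|u\|_{\bar C}\,|M^{-1}u|,\tag{5}$$
$$\Phi\big(L,M(I+\tfrac14ww^\top)\big)-\Phi(L,M)\ge-\tfrac12\|Mw\|_{\bar C}.\tag{6}$$

**Theorem 1.** *Let $T\ge2$, let the exploration set have order $r$, and let $D$ be a relay time. If $\rho_r>0$, then Sync-FTPL has*
$$R_T=O\Big(k^2\log(T)\,Q\sqrt{(D+1/\rho_r)\,T}\Big).\tag{7}$$
*A variant that uses no rendezvous has*
$$R_T=O\big(k^3Q\,(D+1/\rho_1)^{1/3}\,T^{2/3}\big).\tag{8}$$
*In both cases each agent makes $O(kT^{3/2}\log T)$ calls to $\mathrm{Opt}$ and polynomially many other operations on real numbers.*

*Proof.* By Lemma 1, (7) follows from a regret bound of $O(k^2\sqrt J\log T)$ over $J$ epochs. If $J<k^2$, playing any fixed probe achieves this. Let $J\ge k^2$.

*Number of rejections.* A rejection multiplies $\det(MM^\top)$ by $25/16$. It increases $\operatorname{tr}(MM^\top)$ by $\frac9{16}|Mw|^2\le\beta^2/\gamma$, because $\gamma|Mw|^2\le\|Mw\|_C^2<\beta^2$. After $u$ rejections, the AM–GM inequality gives
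$$(25/16)^u\le\big(1+u\beta^2/(\gamma k)\big)^k.$$
The total number of rejections is therefore at most a deterministic $U=O(k\log J)$. There are at most $J+U=O(J)$ pools, which gives the claimed number of calls.

*Accuracy of the pools.* Call a pool *good* if $\bar C\preceq2C$, where $\bar C$ refers to the state $(L,M)$ from which the pool was drawn. We use the matrix Chernoff bound (Tropp, 2012): if $X_1,\dots,X_K$ are i.i.d. $k\times k$ matrices with mean $I$ and $0\preceq X_l\preceq RI$, then $\frac1K\sum_lX_l\succeq I/2$ except with probability $ke^{-K/(8R)}$.

Apply this to $X_l=A^{-1/2}(z^l(z^l)^\top+\gamma I)A^{-1/2}$, with $A=\bar C+\gamma I$ and $R=2k/\gamma$. Given the past, each new pool is good except with probability $kJ^{-4}\le J^{-3}$.

*Change of the potential.* For a good rejected pool, (6) shows that $\Phi$ decreases by at most $\beta$. For an accepted pool we have $M^\top CM\succeq\beta^2I$, so $|M^{-1}\hat\theta|\le\|\hat\theta\|_C/\beta\le1$. If that pool is good, (5) shows that $\Phi$ increases by at least
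$$\langle\bar z,\hat\theta\rangle-\frac2\beta\|\hat\theta\|_C^2.$$
We always have $\bar C\preceq kI\preceq(k/\gamma)C$. For a bad pool, both statements thus hold with an additional error $\beta\sqrt{2k/\gamma}=O(J^{3/2})$. These errors have expected sum $O(1)$.

Fix $a\in\mathcal A$. We have $\Phi(0,I)\ge-k$ and $\Phi(L,M)\le\langle a,L\rangle$, and the final $L$ has mean $\sum_\tau\theta_\tau$. Summing the changes of $\Phi$ and applying Lemma 2 gives
$$\mathbb E\sum_{\tau=1}^J\langle\bar z_\tau-\hat s_\tau-a,\theta_\tau\rangle\le k+U\beta+5k^2\gamma J+O(1),\tag{9}$$
where the subscript $\tau$ refers to the accepted pool of epoch $\tau$.

*Payments.* Given the accepted pool, the expected payment in epoch $\tau$ is at most $\langle\hat z_\tau-\hat s_\tau,\theta_\tau\rangle+\gamma k$. Over all pools, accepted or not, the quantities $\langle\hat z-\bar z,\theta\rangle$ are martingale differences bounded by $k$, and their number is bounded. Removing the at most $U$ rejected pools gives
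$$\mathbb E\sum_\tau\langle\hat z_\tau-\bar z_\tau,\theta_\tau\rangle\le kU.$$
Together with (9), the regret is at most
$$k+U(\beta+k)+6k^2\gamma J+O(1)=O(k^2\sqrt J\log J).$$

*The variant.* For (8) it suffices to achieve regret $O(k^3J^{2/3})$ with asynchronous inspections. This is trivial if $J<k^6$. Otherwise we use the classical scheme of Awerbuch and Kleinberg (2004) and Dani and Hayes (2006).

Fix $\gamma=k^2J^{-1/3}$, $\beta=2k^2J^{2/3}$ and $M=\beta I$. With probability $\gamma$, inspect a uniform $i$ and add $\hat\theta=(kX/\gamma)e_i$ to $L$. Otherwise play $a(L+Mg)$ for a fresh $g$ and set $\hat\theta=0$. Then $\hat\theta$ is unbiased, $|\hat\theta|\le2k^3/\gamma\le\beta$, and $\mathbb E|\hat\theta|^2\le4k^6/\gamma$. Using (5), $\bar C\preceq kI$ and $a(y)\le z(y)$, the regret is at most
$$k\beta+\gamma kJ+\frac{6k^{13/2}J}{\gamma\beta}=O(k^3J^{2/3}).\qquad∎$$

The proof of (7) does not use the bound on the coefficients in (4). It therefore applies with $r=k$ whenever $\mathcal P$ is a basis of $\mathbb R^k$.

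## 5 Lower bounds

The bounds in this section hold even if every agent sees all past activations and feedback. For a budget $B\ge1$, let $n_B=10+\lceil2\log_2B\rceil$.

**Theorem 2.** *There is a universal constant $c>0$ with the following property. Let $r\ge2$ and $k\ge(2n_B+1)r$. For every network, all activation probabilities, every $T$ and every algorithm with budget $B$, there is an instance with an exploration set of order $r$ on which*
$$R_T\ge\frac{c\,\Psi}{k\log k}.$$

Theorems 1 and 2, together with the trivial bound $R_T\le kQT$, determine the optimal rate.

**Corollary 1.** *Let $T\ge2$, let $B$ be at least a large enough constant times $NkT^{3/2}\log T$, and let $k\ge(2n_B+1)r$. On the complete network, the minimax regret with budget $B$ is $\Omega(\Psi/(k\log k))$ and $O(k^3\log(T)\,\Psi)$. On any connected network with equal activation probabilities, the same holds with the upper bound multiplied by $N\sqrt{\log(NT)}$.*

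For the last claim, note that $\rho_1\le Q$ gives $D=O(N^2\log(NT)/\rho_1)$. The corollary allows $T$ to be exponential in $k/r$, so the factors in $k$ can be smaller than any fixed power of $T$.

The next result shows that, for a general basis, almost all of the $k$ agents are needed.

**Theorem 3.** *There are universal constants $c,c_1>0$ with the following property. Let $k\ge c_1n_B\log k$, $N\le k-4n_B-2$ and $QT\ge1$. For every network and every algorithm with budget $B$, there is an instance whose exploration set is a basis of $\mathbb R^k$ and on which $R_T\ge ck^{-7}(QT)^{2/3}$.*

The obstacle remains when the agents have a full description of the decision set.

**Theorem 4.** *Fix $N\ge1$, $r\ge2$ and $c_2,\varepsilon>0$. Let the activation probabilities be rational and computable from $T$ in time polynomial in $T$. To each CNF formula $\varphi$ one can associate a decision set whose exploration set of order $r$, membership test and oracle (2) are computable from $\varphi$ in polynomial time. If a randomized algorithm that receives $\varphi$ runs in time polynomial in $|\varphi|$ and $T$ and guarantees $R_T\le|\varphi|^{c_2}T^{-\varepsilon}\Psi$ on these sets, then $\mathrm{NP}=\mathrm{RP}$.*

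All three theorems use one construction. The best action encodes a secret string, which the oracle reveals only when the query almost contains it. The string affects the losses only in rare rounds, called spikes. A spike that coincides with a rendezvous may expose it. Any other spike looks like ordinary noise, and collecting statistical evidence requires costly probes. We prove Theorem 2 here, and the other two in Appendices B and C.

### 5.1 The hard instances

**Actions.** There are $2n$ *literal* coordinates $(l,0),(l,1)$ for $l\in[n]$, and one coordinate $*$. The remaining coordinates are *masks*. Let $\mathcal P$ be a set of probes, each containing at least one mask. Define the *decoys* and the *hidden actions* by
$$d_l=e_*+e_{(l,0)}+e_{(l,1)},\qquad a_\sigma=e_*+\sum_{l=1}^ne_{(l,\sigma_l)}\quad(\sigma\in\{0,1\}^n).$$
For $\Sigma\subset\{0,1\}^n$, let $\mathcal A_\Sigma=\mathcal P\cup\{d_1,\dots,d_n\}\cup\{a_\sigma:\sigma\in\Sigma\}$.

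**Oracle.** For $y\ge0$, let $\sigma^y_l\in\{0,1\}$ minimize $y(l,\cdot)$, with ties broken toward $0$. If $\sigma$ differs from $\sigma^y$ at two positions $l,l'$, then
$$\langle a_\sigma,y\rangle\ge y(*)+y(l,\sigma_l)+y(l',\sigma_{l'})\ge\tfrac12\langle d_l+d_{l'},y\rangle.$$
An exact oracle therefore only needs to compare the probes, the decoys, and the $a_\sigma$ with $\sigma\in\Sigma$ at Hamming distance at most one from $\sigma^y$. We use this oracle, breaking ties by a fixed order on $\{0,1\}^k$.

A call *hits* $\sigma$ if it is a membership test of $a_\sigma$, or a call $\mathrm{Opt}(y)$ with $\sigma$ within distance one of $\sigma^y$. Each call hits at most $n+1$ strings. A call that does not hit $\sigma$ has the same answer for $\mathcal A_{\{\sigma\}}$ and $\mathcal A_\varnothing$.

**Blind sets.** Fix $\Lambda\ge2$. A set of probes is *blind* if, for every $w\in[-2,2]^k$ that vanishes on the masks, there is a vector $\delta$ supported on the masks such that
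$$\|\delta\|_\infty\le\Lambda\qquad\text{and}\qquad\langle b,\delta\rangle=\langle b,w\rangle\ \text{ for every }b\text{ in the set}.$$

**Losses.** Let $h=1/(16k\Lambda)$. Let $W$ be the box in which the literals equal $0$, coordinate $*$ ranges over $[0,1/4)$, and each mask ranges over $[3/4,1)$. Obtain $W'$ by shortening each of these intervals by $h\Lambda$ at both ends. Its relative volume is at least $(1-1/(2k))^k\ge1/2$. Put
$$u_\circ=\sum_l\big(e_{(l,0)}+e_{(l,1)}\big),\qquad u_\sigma=2\sum_le_{(l,1-\sigma_l)}.$$

Let $p\le1/16$, to be chosen below. Under the law $P_\sigma$ the losses are independent across rounds. With probability $1-p$ the loss is uniform on $W$. With probability $p$ the round is a *spike*, and the loss is $\xi+hu_\sigma$ with $\xi$ uniform on $W'$. The reference law $P_\circ$ is defined in the same way with $u_\circ$.

Let $\Delta_\sigma(x)$ be the mean of $\langle x-a_\sigma,\ell_t\rangle$ under $P_\sigma$. Coordinate $*$ has mean $1/8$ and each mask has mean $7/8$. Hence
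$$\Delta_\sigma\ge\tfrac34\text{ on probes},\qquad\Delta_\sigma=2ph\text{ on decoys},\qquad\Delta_\sigma\ge0\text{ on hidden actions}.\tag{10}$$

### 5.2 Indistinguishability

Let $\nu_t$ be the sum of $q(v)$ over the agents that prepare a probe in round $t$. Suppose that $\kappa\in(0,\infty]$ satisfies, for every choice of prepared actions,
$$\mathbb P(\text{the set of probes played in round }t\text{ is not blind})\le\nu_t/\kappa.\tag{11}$$
Put $F=hQT$, and choose
$$0<\mu\le\min\{F,\ F^{2/3},\ \sqrt{\kappa F}\},\qquad p=\frac\mu{16F}.\tag{12}$$

Run an algorithm on a fixed $\mathcal A_\Sigma$ for $T$ rounds, stopping early as soon as one of these rules applies:

- **(S1)** after step 1 of a round, if some agent has prepared a hidden action;
- **(S2)** after step 1 of round $t$, if $\nu_1+\dots+\nu_t>\mu$;
- **(S3)** before the feedback of a round is delivered, if the round is a spike and the set of probes played is not blind.

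The *record* consists of all the algorithm's random seeds, the activations and feedback up to the stop, and the time and reason of the stop. It determines all actions prepared and all calls made before the stop. Let $\mathbb P_\circ$ and $\mathbb P_\sigma$ be its laws when the losses follow $P_\circ$ and $P_\sigma$.

**Lemma 4.** *For every $\sigma\in\{0,1\}^n$:*

1. *the total variation distance between $\mathbb P_\circ$ and $\mathbb P_\sigma$ is at most $1/8$;*
2. *$\mathbb P_\sigma(\mathrm{S3})\le1/16$;*
3. *unless the run is stopped by (S1) or (S3), the actions prepared in it satisfy $\sum_{t,v}q(v)\Delta_\sigma(x_t(v))\ge\mu/8$.*

*Proof.* Condition on the record up to and including the draw of $\mathcal S_t$. By (S1), only decoys and probes are played. We compare the two laws of the next entry of the record.

If no probe is played, the laws are equal, because $\langle d_l,u_\circ\rangle=\langle d_l,u_\sigma\rangle=2$.

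If the set of probes played is not blind, the laws are again equal. The run stops with probability $p$, and otherwise the loss is uniform on $W$.

Suppose that the set of probes played is nonempty and blind. For $u\in\{u_\circ,u_\sigma\}$, let $\delta$ be the vector given by blindness for $w=u-2e_*$, and put $\delta_u=\delta+2e_*$. Then $\langle x,\delta_u\rangle=\langle x,u\rangle$ for every played probe $x$ and every decoy $x$. In a spike we may therefore replace $\xi+hu$ by $\xi+h\delta_u$ without changing the feedback.

The vector $\xi+h\delta_u$ is uniform on a translate of $W'$ contained in $W$. It has a density $f_u\le2$ with respect to the uniform law on $W$. Under both laws, the feedback is thus the same function of a vector with density $1-p+pf_u$. By data processing and $\mathrm{KL}\le\chi^2$, the divergence is at most
$$\int\frac{p^2(f_{u_\circ}-f_{u_\sigma})^2}{1-p}\le8p^2.$$

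Given the prepared actions, some probe is played with probability at most $\nu_t$. By (S2), the sum of $\nu_t$ over the rounds in which $\mathcal S_t$ is drawn is at most $\mu$. The chain rule gives $\mathrm{KL}(\mathbb P_\circ\|\mathbb P_\sigma)\le8p^2\mu$. By Pinsker's inequality, the total variation distance is at most $2p\sqrt\mu=\mu^{3/2}/(8F)\le1/8$.

A spike is independent of the actions played in its round. Hence (11) gives $\mathbb P_\sigma(\mathrm{S3})\le p\mu/\kappa=\mu^2/(16\kappa F)\le1/16$.

For the last claim we use (10). If (S2) stops the run, the sum is at least $3\mu/4$. If the run is never stopped, every prepared action has $\Delta_\sigma\ge2ph$, so the sum is at least $2phQT=\mu/8$. ∎

**Proposition 1.** *Let $n=n_B$ and assume (11). For every algorithm with budget $B$, there are a string $\sigma$ and a loss sequence such that, on $\mathcal A_{\{\sigma\}}$,*
$$R_T\ge\tfrac1{16}\min\{F,\ F^{2/3},\ \sqrt{\kappa F}\}.$$

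*Proof.* Take the largest $\mu$ allowed by (12), and consider the stopped run on $\mathcal A_\varnothing$. Rule (S1) never applies, because the algorithm prepares feasible actions. By averaging, some $\sigma$ is hit with $\mathbb P_\circ$-probability at most $B(n+1)2^{-n}\le1/4$. By Lemma 4, with $\mathbb P_\sigma$-probability at least $1-\frac14-\frac18-\frac1{16}>\frac12$, no call hits $\sigma$ and (S3) does not apply.

Now run the algorithm on $\mathcal A_{\{\sigma\}}$ without stopping it, using the same seeds, activations and losses from $P_\sigma$. On the event above, the two runs agree until the stopped one ends. Since $\Delta_\sigma\ge0$ on all actions, the expected regret against $a_\sigma$ is
$$\mathbb E\sum_{t,v}q(v)\Delta_\sigma(x_t(v))\ge\frac12\cdot\frac\mu8.$$
Some fixed loss sequence attains at least this average. ∎

### 5.3 Proof of Theorem 2

Let $n=n_B$ and $\Lambda=2$. Give each of the $2n+1$ non-mask coordinates $i$ its own masks $m_{i,1},\dots,m_{i,r-1}$, and define the group of probes
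$$b_{i,j}=e_{m_{i,j}}\quad(j<r),\qquad b_{i,r}=e_i+\sum_{j<r}e_{m_{i,j}}.$$
Any leftover coordinate is a mask whose unit vector is a probe. Since $e_i=b_{i,r}-\sum_{j<r}b_{i,j}$, this exploration set has order $r$.

A set of probes that contains no complete group is blind. Indeed, for each $i$ such that $b_{i,r}$ is in the set, choose a missing $b_{i,j}$ and put $\delta(m_{i,j})=w(i)$. Set all other entries of $\delta$ to zero.

We next verify (11). Let $V_j$ be the set of agents that prepared $b_{i,j}$ for some $i$. For $V\subset\mathcal V$, write $\psi(V)=\mathbb P(\mathcal S_t\cap V\ne\varnothing)$. A complete group is played with probability at most $\prod_j\psi(V_j)$.

Relabel these sets so that $V_1$ has the largest activation mass, and let $V_1'=\mathcal V\setminus\bigcup_{j>1}V_j$. The mass of $V_1'$ is at least $Q/r$, so $\psi(V_1')\ge1-e^{-Q/r}\ge Q/(Q+r)$. The sets $V_1',V_2,\dots,V_r$ define an assignment of roles, so $\psi(V_1')\prod_{j>1}\psi(V_j)\le\rho_r$. Since $\psi(V_1)\le\nu_t$, condition (11) holds with
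$$\kappa=\frac Q{(Q+r)\rho_r}.$$

Here $F=QT/(32k)$. Using $\rho_1\ge Q/(1+Q)$, we get
$$F^{2/3}\ge\frac{QT^{2/3}\rho_1^{-1/3}}{(32k)^{2/3}(1+Q)^{1/3}},\qquad\sqrt{\kappa F}=\frac{Q\sqrt{T/\rho_r}}{\sqrt{32k(Q+r)}}.$$
Therefore
$$\min\{F,\ F^{2/3},\ \sqrt{\kappa F}\}\ge\frac\Psi{32k+Q}.\tag{13}$$
If $Q\le r(1+\ln(2r))$, the theorem follows from Proposition 1.

If $Q$ is larger, a greedy partition gives $r$ groups of agents, each of mass at least $\ln(2r)$. Each group is inactive with probability at most $1/(2r)$, so $\rho_r\ge1/2$ and $\Psi\le Q\sqrt{2T}$.

In this case use $\mathcal A_\varnothing$. Give two masks independent fair losses in $\{0,1\}$, and give all other coordinates loss $1$. Every action has mean loss at least $1/2$. The better of the two corresponding singleton probes has expected total loss $T/2-\Omega(\sqrt T)$. Hence $R_T=\Omega(Q\sqrt T)$ for some loss sequence. ∎

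## 6 Conclusions and open problems

Under the oracle assumed for Coop-FTPL, semi-bandit feedback cannot in general be replaced by total losses without worsening the rate. Simultaneous activations compensate for the weaker feedback, and (3) quantifies by how much.

Our upper and lower bounds differ by a polynomial in $k$ and $\log T$. On networks that are not complete they also differ through the relay time, and a sharp dependence on the graph remains open. Our hard decision sets are built for the purpose, so it would be interesting to know whether simple paths in directed graphs have a similar threshold. Finally, Sync-FTPL uses the activation probabilities to assign roles, and we do not know the optimal rate when the agents must learn them.

## References

- J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. COLT, 2014.
- A. Agarwal, O. Dekel and L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. COLT, 2010.
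- B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. STOC, 2004.
- Y. Bar-On and Y. Mansour. Individual regret in cooperative nonstochastic multi-armed bandits. NeurIPS, 2019.
- N. Cesa-Bianchi, T. Cesari and R. Della Vecchia. Cooperative online learning with feedback graphs. TMLR, 2024.
- N. Cesa-Bianchi, T. Cesari and C. Monteleoni. Cooperative online learning: keeping your neighbors updated. ALT, 2020.
- N. Cesa-Bianchi, C. Gentile and Y. Mansour. Delay and cooperation in nonstochastic bandits. JMLR, 2019.
- N. Cesa-Bianchi, G. Lugosi and G. Stoltz. Regret minimization under partial monitoring. Mathematics of Operations Research, 2006.
- A. Cohen, T. Hazan and T. Koren. Tight bounds for bandit combinatorial optimization. COLT, 2017.
- V. Dani and T. Hayes. Robbing the bandit: less regret in online geometric optimization against an adaptive adversary. SODA, 2006.
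- R. Della Vecchia and T. Cesari. An efficient algorithm for cooperative semi-bandits. ALT, 2021. arXiv:2010.01818.
- D. Garber. Efficient online linear optimization with approximation algorithms. NeurIPS, 2017.
- E. Hazan, W. Hu, Y. Li and Z. Li. Online improper learning with an approximation oracle. NeurIPS, 2018.
- E. Hazan and Z. Karnin. Volumetric spanners: an efficient exploration basis for learning. JMLR, 2016.
- E. Hazan and T. Koren. The computational power of optimization in online learning. STOC, 2016.
- S. Ito et al. Oracle-efficient algorithms for online linear optimization with bandit feedback. NeurIPS, 2019.
- S. Ito et al. Delay and cooperation in nonstochastic linear bandits. NeurIPS, 2020.
- S. Kakade, A. Kalai and K. Ligett. Playing games with approximation algorithms. SIAM Journal on Computing, 2009.
- H. Qiu, M. Zhang and N. Cesa-Bianchi. Near-optimal regret for distributed adversarial bandits: a black-box approach. arXiv:2602.06404, 2026.
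- M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. Communications on Pure and Applied Mathematics, 2009.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.
- C.-Y. Wei. Follow the perturbed leader for linear bandits: $\sqrt T$ regret over general action sets. arXiv:2610.17818, 2026.
- M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. IEEE Transactions on Information Theory, 2002.

## A Proof of Lemma 3

Let $\phi(y)=\min_{z\in\mathcal Z}\langle z,y\rangle$. Since $\phi(y)\le\langle z(y'),y\rangle$, we have
$$\phi(y')-\phi(y)\ge\langle z(y'),y'-y\rangle.\tag{14}$$

For (5), put $x=M^{-1}u$. The law of $g+x$ has density $f(g)=\exp(\langle x,g\rangle-|x|^2/2)$ with respect to the law of $g$. By (14), the left side of (5) is at least
$$\mathbb E\big[\langle z(L+Mg),u\rangle f(g)\big]\ge\langle\bar z,u\rangle-\|u\|_{\bar C}\sqrt{\mathbb E(f-1)^2}.$$
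Finally, $\mathbb E(f-1)^2=e^{|x|^2}-1\le2|x|^2$ for $|x|\le1$.

For (6), put $g'=(I+\frac14ww^\top)g$, so that $M(g'-g)=\frac15\langle w,g'\rangle Mw$. The law of $g'$ has density $f(g)=\frac45\exp(9\zeta^2/50)$ with respect to the law of $g$, where $\zeta=\langle w,g\rangle$. By (14), the left side of (6) is at least
$$\tfrac15\,\mathbb E\big[\langle z(L+Mg),Mw\rangle\,\zeta f(g)\big]\ge-\tfrac15\|Mw\|_{\bar C}\sqrt{\mathbb E[\zeta^2f^2]}.$$
A Gaussian integral gives $\mathbb E[\zeta^2f^2]=\frac{16}{25}\left(\frac{25}7\right)^{3/2}<\frac{25}4$. ∎

## B Proof of Theorem 3

We use Theorem 1.1 of Rudelson and Vershynin (2009). It gives constants $c_3,c_4>0$ such that an $n_1\times n_2$ matrix of independent uniform signs, with $n_1\ge n_2$, satisfies
$$\mathbb P\Big(s_{\min}\le\epsilon\big(\sqrt{n_1}-\sqrt{n_2-1}\big)\Big)\le(c_3\epsilon)^{n_1-n_2+1}+e^{-c_4n_1}$$
for all $\epsilon>0$, where $s_{\min}$ is the smallest singular value.

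Let $n=n_B$ and $s=2n+1$, and let the masks be the first $k-s$ coordinates. Draw a $k\times k$ sign matrix $\Xi$. Apply the bound with $\epsilon=k^{-3}$ to $\Xi$, and to the transpose of each submatrix formed by $k-2s$ rows and all the mask columns. The total failure probability is at most
$$c_3k^{-3}+e^{-c_4k}+k^{2s}\big((c_3k^{-3})^{s+1}+e^{-c_4(k-s)}\big).$$
This is less than $1$ when $c_1$ is large enough. Fix $\Xi$ such that all these matrices have $s_{\min}\ge k^{-4}$. Changing the signs of rows preserves this property, so we may assume that the first column consists of ones.

Let the probes be $b_j=(\mathbf 1+\Xi_j)/2$, where $\Xi_j$ is row $j$. Each probe contains the first mask. For $x\in\mathbb R^k$ put $\delta(x)=2x-\langle\mathbf 1,x\rangle e_1$. Then
$$\langle b_j,\delta(x)\rangle=\langle\Xi_j,x\rangle.$$
Since $\Xi$ is invertible, the probes form a basis.

Take any $k-2s$ probes and any $w\in[-2,2]^k$ that vanishes on the masks. The vector of the values $\langle b_j,w\rangle$ has norm at most $2s\sqrt k\le k^{3/2}$. Hence some $x$ supported on the masks, with $|x|\le k^{11/2}$, satisfies $\langle\Xi_j,x\rangle=\langle b_j,w\rangle$ for all these probes. The vector $\delta(x)$ is supported on the masks, and $\|\delta(x)\|_\infty\le2\|x\|_1\le2k^6$.

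Every set of at most $k-2s$ probes is therefore blind for $\Lambda=2k^6$. Since $N\le k-2s$, condition (11) holds with $\kappa=\infty$. Proposition 1, with $F=QT/(32k^7)$, gives $R_T\ge(QT)^{2/3}/(512k^7)$. ∎

## C Proof of Theorem 4

Let $\varphi$ have $n$ variables, and let $\Sigma$ be its set of satisfying assignments. Use $\mathcal A_\Sigma$ with the probes of Section 5.3 and $k=(2n+1)r$. A membership test evaluates $\varphi$ at most once, and the oracle evaluates it at most $n+1$ times.

To obtain rational losses, round coordinate $*$ and the masks down to multiples of $h=1/(32k)$. All endpoints of $W$ and $W'$ are multiples of $h$, so each of these means drops by $h/2$ and (10) still holds. For these probes the vectors $\delta_u$ are integral, so rounding commutes with the shifts $h\delta_u$. Lemma 4 therefore remains valid.

Choose $\mu$ within a factor of two of its largest value in (12), so that $p$ is a power of two. This choice is computable because $N$ and $r$ are fixed. By (13), $\mu\ge\Psi/(64k+2N)$. We can thus take $T$ polynomial in $|\varphi|$ such that $|\varphi|^{c_2}T^{-\varepsilon}\Psi<\mu/16$.

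Suppose that $\varphi$ is satisfiable, and fix $\sigma\in\Sigma$. Under $P_\sigma$, the expected regret against $a_\sigma$ is less than $\mu/16$. By (10) and part 3 of Lemma 4, rule (S1) or (S3) stops the run with probability greater than $1/2$. Parts 1 and 2 then give
$$\mathbb P_\circ(\mathrm{S1})>\frac12-\frac1{16}-\frac18=\frac5{16}.$$

The law $P_\circ$ does not depend on $\sigma$. We can therefore simulate the network under $P_\circ$ in polynomial time, with negligible sampling error, and accept if some agent prepares a hidden action. This accepts a satisfiable formula with probability at least $1/4$ and never accepts an unsatisfiable one. Hence $\mathrm{NP}=\mathrm{RP}$. ∎
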